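# Preclustering Imprecise Points in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A preclustering partitions a set of disjoint balls, each containing one unknown point, so that the induced clustering is competitive with an optimal $k$-clustering wherever the points turn out to be. We ask which approximation ratios are attainable when the number of preclusters may depend on $k$ but not on the dimension. The best known guarantees, due to Abam et al., are $3+2\sqrt2+\varepsilon\approx5.83$ for $k$-center and $k$-median and $(3+2\sqrt2)^2+\varepsilon\approx33.97$ for $k$-means. We prove that the limit for $k$-center is indeed $3+2\sqrt2$, but that it is exactly $\sqrt2$ for $k$-median and exactly $2$ for $k$-means. To come within $\varepsilon$ of these last two limits, $k^{\Theta(1/\varepsilon)}$ preclusters are necessary and sufficient. Superlinear size is unavoidable, as any improvement on the known ratios requires $k^{1+\Omega(1)}$ preclusters. In between, the optimal size is $\Theta(k^2)$ for every $k$-median ratio in $(1+\sqrt2,\,2+\sqrt3)$, and for the squares of these ratios in the case of $k$-means. For fixed $\varepsilon$ all our preclusterings can be computed in polynomial time.

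**Keywords** Computational Geometry · Clustering · Imprecise Points · High Dimensions

## 1 Introduction

Centroid-based clustering summarizes a set of points in $\mathbb R^d$ by $k$ representatives. The $k$-center problem minimizes the largest distance from a point to its representative, the $k$-median problem minimizes the sum of these distances, and the $k$-means problem minimizes the sum of their squares.

When the points come from measurements, we may only know a ball containing each of them. Abam, de Berg, Farahzad, Haji Mirsadeghi and Saghafian [1] proposed to group such *imprecise points* before their locations are revealed. They showed that for disjoint balls $3k$ groups guarantee a constant approximation ratio, and that more groups give better ratios. In the plane, for instance, $6k$ groups give ratio $3$ for $k$-median and $9$ for $k$-means.

These improvements come from a packing argument, which weakens as the dimension grows. In high dimensions, arbitrarily many disjoint unit balls can meet a single ball of radius $\sqrt2-1$. As a result, no number of groups that depends only on $k$ brings the $k$-median guarantee of [1] below $3+2\sqrt2$. Is this a limitation of the algorithm or of the model? To our knowledge this question has not been considered, and the bounds of [1] are the best known.

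Other work on clustering regions or sets asks for centroids that are close to some point, or to all points, of each region [6, 8, 11]. Universal clustering [5] fixes the centroids before learning which of the points are present. These models do not compare one partition with the optimum of every realization.

For precise points, summaries of dimension-independent size are well studied. Closest to our algorithms is a construction of Feldman, Schmidt and Sohler [4], see also [3], which refines a clustering until its cost stops decreasing. We borrow this idea. In our setting, however, the refinement sees only the balls, and the points can afterwards be displaced by amounts comparable to the optimal cost.

**Problem statement and notation** Let $B=\{b_1,\dots,b_n\}$ be a set of disjoint closed balls in $\mathbb R^d$, where $b_i$ has center $c_i$ and radius $r_i$, and let $k\ge2$. We use the terminology of [1]. A *$B$-instance* is a set $P=\{p_1,\dots,p_n\}$ with $p_i\in b_i$, and a *preclustering* is a partition $\mathcal C$ of $B$ into *preclusters*. Throughout the paper $z\in\{1,2\}$, where $z=1$ stands for $k$-median and $z=2$ for $k$-means. Define

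$$\mathrm{Opt}_z(P,k):=\min_{|Q|\le k}\sum_{i}\operatorname{dist}(p_i,Q)^z,\qquad \mathcal C\text{-}\mathrm{Cost}_z(P):=\sum_{S\in\mathcal C}\ \min_{x\in\mathbb R^d}\sum_{b_i\in S}|p_i-x|^z .$$

For $k$-center, the sums are replaced by maxima and the exponent is dropped. We call $\mathcal C$ an *$(m,\alpha)$-preclustering* if $|\mathcal C|\le m$ and its cost is at most $\alpha$ times the optimum on every $B$-instance.

Let $f_z(k,\beta)$ be the least $m$ such that every $B$, in every dimension, admits an $(m,\beta^z)$-preclustering. Sets of $k$ balls show that $f_z(k,\beta)\ge k$.

**Our results** We obtain the following bounds for both $k$-median and $k$-means.

| Range of $\beta$ | $f_z(k,\beta)$ | Reference |
|---|---|---|
| $\beta>3+2\sqrt2$ | $\Theta(k)$ | [1] |
| $2+\sqrt3\le\beta<3+2\sqrt2$ | $k^{1+\Omega(1)}$ and $O(k^2)$ | Theorems 3, 10 |
| $1+\sqrt2<\beta<2+\sqrt3$ | $\Theta(k^2)$ | Theorems 5, 10 |
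| $\beta=\sqrt2+\varepsilon$, $0<\varepsilon\le1$ | $k^{\Theta(1/\varepsilon)}$ | Theorems 12, 15 |
| $\beta\le\sqrt2$ | $\infty$ | Theorem 12 |

In the first three rows $\beta$ is fixed and $k$ grows. In the fourth row the constants are absolute, and the bound holds for all $k\ge2$.

In Sect. 2 we show that the ratios of [1] are optimal for near-linear size, and that beating them for $k$-center requires size exponential in $d$. Section 3 treats quadratic size. It shows in particular that the ratios $3$ and $9$, which cost $6k$ preclusters in the plane, cost $\Theta(k^2)$ in general. Section 4 contains our main result, the threshold at $\sqrt2$ and the size needed to approach it.

## 2 Preclusterings of Near-Linear Size

We start with a classical bound of Rankin [14]. It follows from $\sum_{i<j}|c_i-c_j|^2\le g\sum_i|c_i-x|^2$, which holds for all points $c_1,\dots,c_g,x$.

**Observation 1** *If $g$ points with pairwise distances at least $2r$ lie in a ball of radius $\rho$, then $\rho^2\ge2r^2(1-1/g)$.*

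Theorem 7 of [1] gives a $(gk,(1+2/r)^z)$-preclustering, and a $(gk,1+2/r)$-preclustering for $k$-center. Here $g\ge3$, and $r$ is the infimum radius of a ball meeting $g$ disjoint unit balls. Observation 1 gives $r\ge\sqrt{2(1-1/g)}-1$, so every $\beta>3+2\sqrt2$ is attained with size $O(k)$.

For the lower bounds, call an instance $P$ *$\beta$-bad* for $\mathcal C$ if it can be covered by $k$ balls of some radius $\rho$ while $\mathcal C\text{-}\mathrm{Cost}_1(P)>\beta\rho n$. By the Cauchy–Schwarz inequality, $\mathcal C\text{-}\mathrm{Cost}_2(P)\ge\mathcal C\text{-}\mathrm{Cost}_1(P)^2/n$. Hence a $\beta$-bad instance rules out ratio $\beta^z$ for both values of $z$.

The centroid of a precluster is chosen after the instance. The next lemma lets us argue as if it were chosen first.

**Lemma 2** *Let $A_i\subset b_i$ be finite non-empty sets such that every open ball of radius $R$ contains at most $\ell$ of them. Then for every preclustering $\mathcal C$ of size $m$ there are points $p_i\in A_i$ with*
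$$\mathcal C\text{-}\mathrm{Cost}_1(P)\ge R\,(n-\ell m-2\sqrt{mn}).$$

*Proof* Consider a precluster with $g$ balls, and let all sums range over it. Let $x^*$ minimize the convex function $F(x):=\sum_i\max_{p\in A_i}|p-x|$. Then $F(x^*)\ge R(g-\ell)$.

The subdifferential of a maximum of convex functions is the convex hull of the subdifferentials of the active ones. Since $0\in\partial F(x^*)$, there are therefore independent random pairs $(p_i,w_i)$, with $p_i$ a point of $A_i$ farthest from $x^*$, such that
$$|w_i|\le1,\qquad \langle w_i,p_i-x^*\rangle=|p_i-x^*|,\qquad \sum_i\mathbb E\,w_i=0 .$$
Thus $\mathbb E|\sum_i w_i|^2\le g$, and we fix an outcome with $|\sum_iw_i|\le\sqrt g$.

Let $y$ be an optimal centroid for these points and let $T\le F(x^*)$ be its cost. The triangle inequality gives $g|y-x^*|\le2F(x^*)$. Hence
$$T\ge\sum_i\langle w_i,p_i-y\rangle\ge F(x^*)(1-2/\sqrt g).$$
For $g\ge4$ this yields $T\ge R(g-\ell-2\sqrt g)$, and for $g<4$ that bound is negative. Summing over the preclusters and using $\sum\sqrt g\le\sqrt{mn}$ finishes the proof. □

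Our first construction places balls at the centers of randomly chosen faces of a cube.

**Theorem 3** *For every $\beta<3+2\sqrt2$ there is a $\delta>0$ with the following property. For all sufficiently large $k$, some set of disjoint congruent balls in dimension at most $\log_2k$ admits no $(k^{1+\delta},\beta^z)$-preclustering.*

*Proof* Fix a small $\varepsilon\in(0,1/4)$, put $\Lambda:=1+4/\varepsilon^2$, and fix an integer $N$ with $N^\varepsilon\ge3^\Lambda$. Let $a:=\lfloor(\log_2k)/N\rfloor$ and $d:=aN$. Let $E$ be the set of vectors in $\{-1,0,1\}^d$ with exactly $a$ zeros, so $|E|=\binom da2^{d-a}\ge2^d(N/2)^a$.

For $y,c\in\{-1,0,1\}^d$, let $h(y,c)$ count the coordinates $l$ with $y_l\ne0$ and $c_l\ne y_l$. If $y$ has $j$ zeros, then $\sum_cN^{-h(y,c)}=3^j(1+2/N)^{d-j}\le3^{j+2a}$. Therefore
$$|\{c:h(y,c)\le t\}|\le3^{j+2a}N^t. \tag{1}$$

Say that distinct $c,c'\in E$ *conflict* if $h(c,c')\le(1-\varepsilon)a$. By (1), each $c$ conflicts with at most $K:=(27N^{1-\varepsilon})^a$ vectors. For every $y$ with at most $\Lambda a$ zeros, define
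$$E_y:=\{c\in E:h(y,c)\le(1-2\varepsilon)a\}.$$
By (1) and the choice of $N$, we have $|E_y|\le K$.

Sample each vector of $E$ independently with probability $1/(4K)$, and put $\ell:=d+1$. Discard a sampled vector if it conflicts with another sampled vector, or if it shares some $E_y$ with at least $\ell$ other sampled vectors. Given that a vector is sampled, it is discarded with probability at most $1/4+3^d4^{-\ell}\le1/2$. So there is a conflict-free set $S\subset E$, with at most $\ell$ vectors in each $E_y$, of size
$$n\ge|E|/(8K)\ge2^{d-3}(N^\varepsilon/54)^a\ge2^{d+a-3}.$$

Let $\gamma:=\sqrt{(1-\varepsilon)/2}$, and place a ball of radius $\gamma\sqrt a$ at each $c\in S$. All vectors in $E$ have equally many zeros, so $|c-c'|^2\ge2h(c,c')>4\gamma^2a$ and the balls are disjoint. Let $A_c$ be the set of points obtained from $c$ by replacing each zero by $\gamma$ or $-\gamma$. These points lie in the ball around $c$. Each is at distance $(1-\gamma)\sqrt a$ from one of the $2^d\le k$ points of $\{-1,1\}^d$.

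We verify the hypothesis of Lemma 2 for $R:=(1-\varepsilon+\gamma)\sqrt{(1-2\varepsilon)a}<2\sqrt a$. Given $x\in\mathbb R^d$, let $y_l$ be the sign of $x_l$ if $|x_l|\ge1-\varepsilon$, and let $y_l:=0$ otherwise. Suppose that
$$\max_{p\in A_c}|p-x|^2=\sum_{l:\,c_l=0}(|x_l|+\gamma)^2+\sum_{l:\,c_l\ne0}(x_l-c_l)^2<R^2 .$$
Each coordinate with $y_l=0\ne c_l$ contributes at least $\varepsilon^2$, so $y$ has at most $\Lambda a$ zeros. Each coordinate counted by $h(y,c)$ contributes at least $(1-\varepsilon+\gamma)^2$, so $c\in E_y$. Hence at most $\ell$ vectors $c\in S$ satisfy the inequality.

Take $\delta:=1/(2N)$. If $m\le k^{1+\delta}=O(2^{d+a/2})$, then $\ell m/n\to0$ as $k\to\infty$, and Lemma 2 gives an instance of cost $(1-o(1))Rn$. As $\varepsilon\to0$,
$$\frac{R}{(1-\gamma)\sqrt a}\longrightarrow\frac{1+1/\sqrt2}{1-1/\sqrt2}=3+2\sqrt2 .$$
So the instance is $\beta$-bad for small $\varepsilon$ and large $k$. □

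For $k$-center, no dimension-independent size beats this ratio. Call unit vectors *$\eta$-orthogonal* if their pairwise inner products have absolute value less than $\eta$. By Hoeffding's inequality for random sign vectors and a union bound, $\mathbb R^d$ contains $\lfloor e^{\eta^2d/4}\rfloor$ such vectors.

**Theorem 4** *For every $\beta<3+2\sqrt2$ and every sufficiently large fixed $k$, there is a set of disjoint unit balls in $\mathbb R^d$ for which any $(m,\beta)$-preclustering for the $k$-center problem has $m=2^{\Omega(d)}$.*

*Proof* Take $n=\lfloor e^{\eta^2d/4}\rfloor$ vectors $u_i$ that are $\eta$-orthogonal, and let $R:=\sqrt{2/(1-\eta)}$. The unit balls centered at the points $Ru_i$ are disjoint. If $m\le n/k$, we can select $k-1$ balls from one precluster. Put $p_i:=(R+1)u_i$ for these balls and $p_i:=(R-1)u_i$ for all others.

Centroids at the origin and at the selected points show that the optimum is at most $R-1$. By Observation 1, the precluster costs at least $(R+1)\sqrt{(1-\eta)(1-1/(k-1))}$. The quotient tends to $3+2\sqrt2$ as $\eta\to0$ and $k\to\infty$. □

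## 3 Preclusterings of Quadratic Size

Below $2+\sqrt3$, a simpler construction gives a stronger lower bound.

**Theorem 5** *For every fixed $\beta<2+\sqrt3$ we have $f_z(k,\beta)=\Omega(k^2)$.*

*Proof* The unit disk centered at $(\sqrt2,\sqrt2)$ touches the line through the origin of slope $\tan75^\circ=2+\sqrt3$. So there are $u,v>0$ with $v>\beta u$ such that $(u,v)$ is within some distance $r<1$ of $(\sqrt2,\sqrt2)$. Choose $\gamma>0$ with $R:=v-\gamma>\beta u$.

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. For all $j<l$, place a ball of radius $r$ at $\sqrt2(e_j+e_l)$. These $n=\binom k2$ balls are disjoint. The ball for $j,l$ contains $A_{jl}:=\{ue_j+ve_l,\ ve_j+ue_l\}$, and each point of $A_{jl}$ is at distance $u$ from one of $ve_1,\dots,ve_k$.

If $A_{jl}$ lies in the open ball of radius $R$ around $x$, then $x_j,x_l>\gamma$ and $|x|<6$. For a given $x$ this holds for at most $(36/\gamma^2)^2$ pairs. By Lemma 2, a $\beta$-bad instance exists whenever $m/n$ is below a constant depending on $\beta$. □

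We now prepare the tools for both of our algorithms. Assume $n>3k$, since otherwise singletons suffice, and let $0<\varepsilon\le1/2$. Sort the balls so that $r_1\ge\dots\ge r_n$. We need one result of Abam et al.

**Lemma 6** ([1, Lemmas 4 and 5]) *Every $B$-instance $P$ satisfies $\sum_{i>2k}r_i^z\le(3+2\sqrt3)^z\,\mathrm{Opt}_z(P,k)$.*

Note that $3+2\sqrt3<7$. Applying the lemma to $b_1,\dots,b_M$ and using Minkowski's inequality, we get for any set $Q$ of at most $k$ points
$$\sum_{2k<i\le M}\operatorname{dist}(c_i,Q)^z\le64\sum_{i\le M}\operatorname{dist}(p_i,Q)^z. \tag{2}$$

Define $\phi(X):=\sum_{i>2k}\operatorname{dist}(c_i,X)^z$. Compute in polynomial time a set $X_{\rm init}$ of $k$ points that minimizes $\phi$ up to an absolute constant factor [10], and put $V:=\phi(X_{\rm init})>0$. By (2) with $M=n$,
$$V=O(\mathrm{Opt}_z(P,k))\quad\text{for every $B$-instance }P. \tag{3}$$

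Both algorithms return a preclustering $\mathcal C(X,M)$ of the following form. The balls $b_1,\dots,b_M$ are singletons. The other balls $b_i$ are grouped according to the point $x_i\in X$ nearest to $c_i$, with ties broken arbitrarily. We write $\rho_i:=|c_i-x_i|$. In the analysis we assume $M<n$, since otherwise the cost is zero.

The next lemma says that the non-singleton balls can cheaply be shrunk until each subtends an angle of at most $90^\circ$ from every point of a given small set.

**Lemma 7** *Let $Y$ be a finite point set, let $M\ge2k+2|Y|/\varepsilon^4$, and put $e_i:=\max\{0,\,r_i-\operatorname{dist}(c_i,Y)/\sqrt2\}$. Then $\sum_{i>M}e_i^z\le(14\varepsilon)^z\,\mathrm{Opt}_z(P,k)$ for every $B$-instance $P$.*

*Proof* Call $b_i$ *close* to $y$ if $|c_i-y|<\sqrt2(1-\varepsilon)r_i$. If $b_i$ is close to no point of $Y$, then $e_i\le\varepsilon r_i$.

Suppose that $g$ balls with radii in $((1-\varepsilon/2)R,R]$ are close to $y$. Observation 1 gives
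$$(1-\varepsilon)^2\ge(1-\varepsilon/2)^2(1-1/g)\ge(1-\varepsilon)(1-1/g),$$
so $g\le1/\varepsilon$. Apply this with $R=(1-\varepsilon/2)^jr_M$ for all $j\ge0$. It follows that the balls with $i>M$ that are close to $y$ satisfy $\sum r_i^z\le2r_M^z/\varepsilon^2$. Since $(M-2k)r_M^z\le\sum_{i>2k}r_i^z$, we obtain
$$\sum_{i>M}e_i^z\le(\varepsilon^z+\varepsilon^2)\sum_{i>2k}r_i^z,$$
and Lemma 6 completes the proof. □

We grow $X$ greedily. For a parameter $\eta>0$, let $Z$ be the set of all averages of $\lceil1/\eta\rceil$ points from $\{c_i:i>2k\}$, with repetitions allowed. The procedure $\mathrm{Greedy}(X,N)$ makes $N$ steps, each adding to $X$ a point of $Z$ that decreases $\phi$ the most.

Its analysis follows Hsu and Telgarsky [7] and goes back to [9, 12]. We include it because we need a slightly different statement. Here and in Sect. 4 we use the inequality
$$u^z\le v^z+\tfrac z2\,v^{z-2}(u^2-v^2)\qquad(u\ge0,\ v>0). \tag{4}$$

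**Lemma 8** *Let $X\supseteq X_{\rm init}$ and $X':=\mathrm{Greedy}(X,N)$. Every finite non-empty $Y\subset\mathbb R^d$ satisfies*
$$\phi(X)-\phi(X')\ge(1-e^{-N/|Y|})\big(\phi(X)-\phi(X\cup Y)-\eta V\big).$$

*Proof* Consider a non-empty subset of $\{c_i:i>2k\}$ with optimal centroid $y$ and cost $T$. We claim that some point of $Z$ serves this subset at cost at most $(1+\eta)T$. This is clear if $y$ belongs to the subset.

Otherwise, put $\omega_i:=|c_i-y|^{z-2}$ and $W:=\sum\omega_i$. Optimality gives $\sum\omega_i(c_i-y)=0$. Let $y'\in Z$ be the average of $\lceil1/\eta\rceil$ independent samples drawn with probabilities $\omega_i/W$. Then $\mathbb E|y'-y|^2\le\eta T/W$. By (4), the cost of $y'$ is at most $T+W|y'-y|^2$, which proves the claim.

Hence there is a set $Y'\subseteq Z$ with $|Y'|\le|Y|$ and $\phi(X\cup Y')\le\phi(X\cup Y)+\eta V$. The gain from adding all of $Y'$ is at most the sum of the gains of its points. So each greedy step removes at least a $1/|Y|$ fraction of the current excess over $\phi(X\cup Y')$, and the lemma follows. □

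Define $g_i(Y):=\rho_i^z-\operatorname{dist}(c_i,X\cup Y)^z\ge0$. We call $X$ *$(N,\Delta)$-stable* if $\sum_{i>2k}g_i(Y)\le\Delta$ whenever $|Y|\le N$. By Lemma 8, $X$ is $(N,\Delta)$-stable for
$$\Delta=2\big(\phi(X)-\phi(\mathrm{Greedy}(X,N))\big)+\eta V. \tag{5}$$

Our first algorithm is as follows.

**PreClustering-Quadratic**$(B,k,\varepsilon)$

1. Set $\eta:=\varepsilon^2$ and $X:=X_{\rm init}$.
2. While $\phi(X)-\phi(\mathrm{Greedy}(X,k))>\varepsilon^2V$, replace $X$ by $\mathrm{Greedy}(X,k)$.
3. Return $\mathcal C(X,M)$ with $M:=2k+\lceil2k|X|/\varepsilon^4\rceil$.

Its approximation ratio comes from the following geometric fact.

**Lemma 9** *Let $|c-x|\le|c-q|$, and let $o$ be the midpoint of $x$ and $q$. If $|p-c|\le|c-o|/\sqrt2$, then $|p-x|\le(1+\sqrt2)|p-q|$.*

*Proof* Take $o$ as the origin, so that $x=-q$ and $\langle c,q\rangle\le0$. The claim is trivial if $c=0$ or $q=0$. Otherwise $p$ makes an angle of at most $45^\circ$ with $c$, and hence an angle of at least $45^\circ$ with $q$. With $S:=|p|^2+|q|^2$ we get $2\langle p,q\rangle\le S/\sqrt2$. Thus $|p-x|^2\le(1+1/\sqrt2)S$ and $|p-q|^2\ge(1-1/\sqrt2)S$. □

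**Theorem 10** *Every set of disjoint balls in $\mathbb R^d$ admits an $(O(k^2/\varepsilon^6),(1+\sqrt2+\varepsilon)^z)$-preclustering. For fixed $\varepsilon$ it can be computed in time polynomial in $n$ and $d$.*

*Proof* Step 2 replaces $X$ at most $1/\varepsilon^2$ times, and $|Z|=n^{O(1/\varepsilon^2)}$. This gives the size and the running time. By (5), the final set $X$ is $(k,3\varepsilon^2V)$-stable.

Let $Q$ be an optimal set of centroids for an instance $P$, and let $q_i\in Q$ be nearest to $p_i$. Define $e_i$ as in Lemma 7 for $Y:=\{(x+q)/2:x\in X,\,q\in Q\}$. Put $t_i:=\max\{0,\rho_i-|c_i-q_i|\}$. Then $t_i^z\le g_i(Q)$, so $\sum_{i>M}t_i^z\le3\varepsilon^2V$.

Fix $i>M$. Move $x_i$ towards $c_i$ by $t_i$, which moves the midpoint of $x_i$ and $q_i$ by $t_i/2$. After moving $p_i$ towards $c_i$ by at most $e_i+t_i$, we can apply Lemma 9. Undoing the moves gives
$$|p_i-x_i|\le(1+\sqrt2)|p_i-q_i|+5(e_i+t_i).$$
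Minkowski's inequality, Lemma 7 and (3) now give the ratio $(1+\sqrt2+O(\varepsilon))^z$. It remains to rescale $\varepsilon$. □

## 4 Approximation by a Factor Arbitrarily Close to $\sqrt2$

We first show that $\sqrt2$ cannot be reached, and that approaching it is expensive. Both facts follow from one construction.

**Lemma 11** *There is an absolute constant $C\ge3$ with the following property. Let $s,t\ge1$ be integers with $2^s\le k$, and let $0<\eta\le1/2$. Then there is a set of disjoint unit balls in dimension at most $4st/\eta^2$ for which every preclustering of size $m\le\eta e^{st/8}$ has a $\big(\sqrt2+\frac1{150t}-C\eta\big)$-bad instance.*

*Proof* Take $n=2^{st}$ vectors $u_\sigma$ that are $\eta$-orthogonal, indexed by $\sigma\in\{-1,1\}^{st}$. Let $R:=\sqrt{2/(1-\eta)}$ and $\kappa:=1/(12t)$. The unit balls with centers
$$c_\sigma:=(\kappa\sigma/\sqrt s,\ Ru_\sigma)$$
are disjoint, and they fit in the stated dimension.

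Within each precluster, repeatedly pair two indices at Hamming distance more than $st/4$. The indices left over in a precluster lie in a Hamming ball of radius $st/4$, so by Hoeffding's inequality there are at most $ne^{-st/8}$ of them. Thus the total number $n'$ of paired indices is at least $(1-\eta)n$.

Split the coordinates of $\sigma$ into $t$ blocks of length $s$. Fix a block in which the pairs differ in at least $s/4$ positions on average, and let $\hat\sigma$ be $\sigma$ with all other blocks set to zero. For each pair $(\sigma,\sigma')$ put $\tau_\sigma:=\hat\sigma$ and $\tau_{\sigma'}:=-\hat\sigma$. For unpaired $\sigma$ put $\tau_\sigma:=\hat\sigma$. Then
$$\sum_{\sigma\text{ paired}}\langle\tau_\sigma,\sigma\rangle\ge n's/4. \tag{6}$$

Consider the instance
$$p_\sigma:=c_\sigma+\tfrac1{\sqrt2}(\tau_\sigma/\sqrt s,\ -u_\sigma).$$
There are at most $2^s\le k$ distinct points $(\tau_\sigma/\sqrt{2s},0)$. Since $R\le\sqrt2(1+\eta)$, they cover the instance with radius
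$$\sqrt{\kappa^2t+(R-1/\sqrt2)^2}\le\tfrac1{\sqrt2}\Big(1+\frac1{144t}+2\eta\Big). \tag{7}$$

Now take a precluster with $g>0$ paired indices, and let $\bar u$ be the mean of their vectors $u_\sigma$. For these indices define $w_\sigma:=\frac1{\sqrt2}(\tau_\sigma/\sqrt s,\ u_\sigma-\bar u)$. We have $|\bar u|^2\le1/g+\eta$ and $\langle u_\sigma,\bar u\rangle\ge1/g-\eta$. Hence
$$|w_\sigma|\le1+\eta\qquad\text{and}\qquad\sum_\sigma\langle u_\sigma-\bar u,u_\sigma\rangle=g(1-|\bar u|^2)\ge g(1-\eta)-1.$$
The vectors $w_\sigma$ sum to zero, so every centroid $x$ satisfies $(1+\eta)\sum|p_\sigma-x|\ge\sum\langle w_\sigma,p_\sigma\rangle$. Summing over the preclusters and using (6) and $R\ge\sqrt2$, we get
$$(1+\eta)\,\mathcal C\text{-}\mathrm{Cost}_1(P)\ge\frac{\kappa n'}{4\sqrt2}+\frac{n'}2+\frac{n'(1-\eta)-m}2 .$$
As $m\le\eta n$, the cost is at least $n(1+\frac1{72t}-O(\eta))$. Comparing this with (7) proves the lemma. □

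**Theorem 12** *Let $k\ge2$. Then*

*(i) $f_z(k,\sqrt2+\varepsilon)\ge k^{\Omega(1/\varepsilon)}$ for $0<\varepsilon\le1$;*

*(ii) in $\mathbb R^d$, ratio $(\sqrt2)^z$ may require $2^{\Omega(d^{1/3})}$ preclusters;*

*(iii) in $\mathbb R^d$, ratio $\beta^z$ for a fixed $\beta<\sqrt2$ may require $2^{\Omega(d)}$ preclusters.*

*Proof* For (i), apply Lemma 11 with $s=\lfloor\log_2k\rfloor$, $t=\lfloor1/(300\varepsilon)\rfloor$ and $\eta=\varepsilon/C$. When $\varepsilon$ is below an absolute constant, $\eta e^{st/8}=k^{\Omega(1/\varepsilon)}$. For larger $\varepsilon$ the bound $f_z\ge k$ suffices.

For (ii), take $s=1$, $\eta=1/(150Ct)$ and $t=\Theta(d^{1/3})$. For (iii), take $s=1$, $\eta=(\sqrt2-\beta)/C$ and $t=\lfloor\eta^2d/4\rfloor$. □

We turn to the matching upper bound. The constant $\sqrt2$ enters through the inequality
$$|p-x|^2\le2|p-q|^2+\Big(|p-c|^2-\tfrac12|c-x|^2\Big)+2\langle c-x,\,q-x\rangle . \tag{8}$$
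It holds for all $p,q,c,x$, because the right-hand side exceeds the left by $2|p-q-(c-x)/2|^2$. Lemma 7 will take care of the middle term, and stability of the last.

Making the last term at most $\varepsilon V$ in total would need stability with $\Delta\approx\varepsilon^2V$, which leads to size $k^{O(1/\varepsilon^2)}$. To obtain the optimal exponent, we use the freedom to move the centroids once the instance is known. If moving them gains little, then $X$ can be imitated by short averages of optimal centroids. This is impossible when $X$ is much better than every small set. So the more progress the algorithm has made, the less stability it needs.

Below, $\delta\in(0,1/2]$ is an absolute constant that will be fixed in Lemma 14.

**PreClustering-Poly**$(B,k,\varepsilon)$

1. Set $s:=\lceil1/\varepsilon\rceil$, $\eta:=(\delta\varepsilon)^2/2$, $X_0:=\mathrm{Greedy}(X_{\rm init},sk^s)$ and $\lambda_0:=\varepsilon$.
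2. For $j=0,1,\dots$ do the following.
   - (a) Set $X_{j+1}:=\mathrm{Greedy}(X_j,k|X_j|)$ and $\lambda_{j+1}:=\varepsilon+(\phi(X_0)-\phi(X_{j+1}))/V$.
   - (b) If $\lambda_{j+1}-\lambda_j\le(\delta\lambda_j)^2/4$, set $X:=X_j$ and $\lambda:=\lambda_j$, and go to Step 3.
3. Return $\mathcal C(X,M)$ with $M:=2k+\lceil2|X|/\varepsilon^4\rceil$.

**Lemma 13** *The algorithm stops with $|X|=k^{O(1/\varepsilon)}$ and $\varepsilon\le\lambda\le2$. Moreover,*

*(i) $X$ is $(k|X|,\Delta)$-stable for $\Delta:=(\delta\lambda)^2V$;*

*(ii) every set $Y$ of at most $k^s$ points has $\phi(Y)\ge\phi(X)+(\lambda-3\varepsilon)V$.*

*Proof* Clearly $\varepsilon\le\lambda_j\le2$. If the algorithm does not stop at $j$, then
$$\frac1{\lambda_j}-\frac1{\lambda_{j+1}}>\frac{\delta^2/4}{1+\delta^2\lambda_j/4}\ge\frac{\delta^2}5 .$$
(This recurrence is familiar from the Frank–Wolfe method [2].) Hence $j\le5/(\delta^2\varepsilon)$ at termination, and $|X|\le(k+sk^s)(k+1)^j=k^{O(1/\varepsilon)}$.

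Part (i) follows from (5), the stopping rule, and $\eta\le(\delta\lambda)^2/2$. For (ii), Lemma 8 gives $\phi(X_0)\le\phi(Y)+(\eta+e^{-s})V\le\phi(Y)+2\varepsilon V$, while $\phi(X_0)=\phi(X)+(\lambda-\varepsilon)V$. □

The next lemma is the core of the analysis. Let $J:=\{M+1,\dots,n\}$ and $J_x:=\{i\in J:x_i=x\}$.

**Lemma 14** *The constant $\delta$ can be chosen so that the following holds. Let $p_i$, $i\in J$, be points with $|p_i-c_i|\le\rho_i/\sqrt2$. Let $Q$ be a set of at most $k$ points, and put $F:=\sum_{2k<i\le M}\operatorname{dist}(c_i,Q)^z$. Then*
$$T:=\sum_{x\in X}\min_y\sum_{i\in J_x}|p_i-y|^z\ \le\ 2^{z/2}\sum_{i\in J}\operatorname{dist}(p_i,Q)^z+\frac{\varepsilon V+F}{100}.$$

*Proof* By continuity in $Q$, we may assume that no $p_i$ lies in $Q$. For $i\in J$, let $q_i\in Q$ be nearest to $p_i$, and define
$$a_i:=c_i-x_i,\qquad u_i:=q_i-x_i,\qquad D_i:=\max\{|p_i-q_i|,\ \rho_i/4\},\qquad w_i:=D_i^{z-2}.$$
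Since $|p_i-x_i|\le7\rho_i/4$, we have $|u_i|\le8D_i$, and so $w_i|u_i|^2\le64D_i^z$.

Call $i\in J$ *near* if $D_i\le10\rho_i$, and *far* otherwise. For near $i$ we have $\rho_i>0$ and $\rho_i^{z-2}/10\le w_i\le4\rho_i^{z-2}$. Also $\sum_{\rm near}D_i^z\le100V$.

For each $x$ with $J_x\ne\emptyset$, let $W_x:=\sum_{i\in J_x}w_i$ and $\mu_x:=\sum_{i\in J_x}w_iu_i/W_x$. From here on, $x$ ranges over these points. Put
$$L:=\sum_xW_x|\mu_x|^2+\sum_{\rm far}D_i^z .$$
We will prove that there are absolute constants $K_1,K_2$, independent of $\delta$, such that
$$T\le2^{z/2}\sum_{i\in J}|p_i-q_i|^z+K_1\delta\lambda V-\tfrac2{27}L, \tag{9}$$
$$\lambda V\le K_2(L+\varepsilon V+F). \tag{10}$$
The lemma then follows with $\delta:=\min\{1/2,\ 1/(100K_1K_2)\}$.

*Proof of (9).* If $D_i>|p_i-q_i|$, then $D_i=\rho_i/4$ and $|c_i-q_i|\le(1/\sqrt2+1/4)\rho_i\le0.96\rho_i$. In that case $D_i^z\le7g_i(Q)$. By Lemma 13(i),
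$$\sum_{i\in J}D_i^z\le\sum_{i\in J}|p_i-q_i|^z+7\Delta. \tag{11}$$

We claim that every vector $h$ satisfies
$$|p_i-x_i-h|^2-2D_i^2\le3|h|^2-2\langle u_i,h\rangle+\begin{cases}\langle a_i,\,2u_i-h\rangle&\text{if $i$ is near,}\\ -D_i^2/3&\text{if $i$ is far.}\end{cases} \tag{12}$$
For near $i$, apply (8) with $x=x_i+h$ and use $|p_i-c_i|^2\le|a_i|^2/2$. This bounds the left-hand side by
$$\tfrac12|a_i|^2-\tfrac12|a_i-h|^2+2\langle a_i-h,u_i-h\rangle=\tfrac32|h|^2-2\langle u_i,h\rangle+\langle a_i,2u_i-h\rangle.$$
For far $i$ we have $|p_i-x_i|\le D_i/5$ and $|u_i|\le6D_i/5$. Hence
$$|p_i-x_i-h|^2+2\langle u_i,h\rangle\le2|p_i-x_i|^2+|u_i|^2+3|h|^2\le\tfrac{38}{25}D_i^2+3|h|^2 ,$$
which proves the claim.

Use $x+\mu_x/3$ as the centroid of $J_x$. With $h=\mu_x/3$,
$$\sum_{i\in J_x}w_i\big(3|h|^2-2\langle u_i,h\rangle\big)=-W_x|\mu_x|^2/3.$$
Put $v_i:=2u_i-\mu_{x_i}/3$ and $A:=\sum_{\rm near}w_i\langle a_i,v_i\rangle$. Applying (4) with $v=\sqrt2D_i$ and then (12), we obtain
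$$T\le2^{z/2}\sum_{i\in J}D_i^z+\gamma\,(A-L/3),\qquad\text{where }\gamma:=\tfrac z2\,2^{z/2-1}\in[1/3,1]. \tag{13}$$

To bound $A$, let $\theta:=\delta\lambda\le1$, so that $\Delta=\theta^2V$. Let $Y$ consist of the points $x+\theta(2(q-x)-\mu_x/3)$ for all $x$ and all $q\in Q$. Then $|Y|\le k|X|$ and $x_i+\theta v_i\in Y$. For near $i$, (4) gives
$$\rho_i^z-g_i(Y)\le|a_i-\theta v_i|^z\le\rho_i^z+\tfrac z2\rho_i^{z-2}\big(\theta^2|v_i|^2-2\theta\langle a_i,v_i\rangle\big).$$
Therefore $w_i\langle a_i,v_i\rangle\le4g_i(Y)/\theta+\theta w_i|v_i|^2/2$. Since $|v_i|^2/2\le4|u_i|^2+|\mu_{x_i}|^2/9$, Lemma 13(i) yields
$$A\le4\Delta/\theta+256\,\theta\sum_{\rm near}D_i^z+L/9\le O(\theta V)+L/9 .$$
Together with (11) and (13), this proves (9).

*Proof of (10).* Let $Y_0$ be the set of averages of $s$ points of $Q$, with repetitions allowed. Then $Q\subseteq Y_0$ and $|Y_0|\le k^s$. We bound $\phi(Y_0)$ using Maurey's sampling argument [13].

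For each $x$, draw $s$ independent indices from $J_x$ with probabilities $w_i/W_x$, and let $\xi_x$ be the average of the corresponding vectors $u_i$. Then $x+\xi_x\in Y_0$ and
$$W_x\,\mathbb E|\xi_x|^2\le W_x|\mu_x|^2+\frac1s\sum_{i\in J_x}w_i|u_i|^2 .$$
So we can fix an outcome with
$$\sum_xW_x|\xi_x|^2\le L+\frac{64(100V+L)}s=O(L+\varepsilon V). \tag{14}$$

Let $Y'$ be the set of reflected points $x-\xi_x$, so $|Y'|\le|X|$. For near $i\in J_x$, two applications of (4) give
$$|a_i-\xi_x|^z+|a_i+\xi_x|^z\le2\rho_i^z+z\rho_i^{z-2}|\xi_x|^2 .$$
Since $|a_i+\xi_x|^z\ge\rho_i^z-g_i(Y')$, it follows that
$$\operatorname{dist}(c_i,Y_0)^z\le|a_i-\xi_x|^z\le\rho_i^z+g_i(Y')+20w_i|\xi_x|^2 .$$
For far $i$ we have $\operatorname{dist}(c_i,Y_0)^z\le|c_i-q_i|^z\le2D_i^z$. The indices $2k<i\le M$ contribute at most $F$ to $\phi(Y_0)$. By (14) and Lemma 13(i),
$$\phi(Y_0)\le\phi(X)+\Delta+F+O(L+\varepsilon V).$$
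On the other hand, Lemma 13(ii) gives $\phi(Y_0)\ge\phi(X)+(\lambda-3\varepsilon)V$. As $\Delta=\delta^2\lambda^2V\le\lambda V/2$, inequality (10) follows. □

We can now prove our main theorem.

**Theorem 15** *Let $B$ be a set of disjoint balls in $\mathbb R^d$, let $k\ge2$, and let $0<\varepsilon\le1$. Then*

*(i) $B$ admits a $(k^{O(1/\varepsilon)},\sqrt2+\varepsilon)$-preclustering for the $k$-median problem;*

*(ii) $B$ admits a $(k^{O(1/\varepsilon)},2+\varepsilon)$-preclustering for the $k$-means problem.*

*The constant in the exponent is absolute. For fixed $\varepsilon$, both preclusterings can be computed in time polynomial in $n$ and $d$.*

*Proof* By rescaling $\varepsilon$, it suffices to obtain ratio $2^{z/2}+O(\varepsilon)$ for $\varepsilon\le1/2$. Let $\mathcal C$ be the output of PreClustering-Poly. Its size is $k^{O(1/\varepsilon)}$ by Lemma 13. The algorithm makes $k^{O(1/\varepsilon)}$ greedy steps, each examining $n^{O(1/\varepsilon^2)}$ candidates.

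Let $P$ be a $B$-instance with optimal centroids $Q$. Write its optimal cost as $\mathrm{Opt}=S_{\rm large}+S_{\rm small}$, where the two terms are the contributions of the indices $i\le M$ and $i>M$. By (2), $F\le64S_{\rm large}$.

For $i\in J$, let $\tilde p_i$ be the point nearest to $p_i$ in the ball of radius $\rho_i/\sqrt2$ around $c_i$. Lemma 7 with $Y=X$ gives
$$\Big(\sum_{i\in J}|p_i-\tilde p_i|^z\Big)^{1/z}\le14\varepsilon\,\mathrm{Opt}^{1/z}. \tag{15}$$
By Minkowski's inequality, $\sum_{i\in J}\operatorname{dist}(\tilde p_i,Q)^z\le S_{\rm small}+O(\varepsilon)\mathrm{Opt}$. Applying Lemma 14 to the points $\tilde p_i$ and using (3), we get
$$T\le2^{z/2}S_{\rm small}+S_{\rm large}+O(\varepsilon)\mathrm{Opt}\le\big(2^{z/2}+O(\varepsilon)\big)\mathrm{Opt}.$$
The singletons cost nothing. So (15) and Minkowski's inequality give $\mathcal C\text{-}\mathrm{Cost}_z(P)^{1/z}\le T^{1/z}+14\varepsilon\,\mathrm{Opt}^{1/z}$, as required. □

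## 5 Concluding Remarks

We determined the limiting approximation ratios of preclusterings whose size is independent of the dimension: $\sqrt2$ for $k$-median, $2$ for $k$-means, and $3+2\sqrt2$ for $k$-center as $k$ grows. For the first two problems we also found the limiting ratio at linear size, a range of ratios where the optimal size is quadratic, and the order of the exponent near the threshold. We made no attempt to optimize the constant in that exponent, and it is large.

The exact exponent of $k$ in $f_z(k,\beta)$ remains open for $\sqrt2<\beta\le1+\sqrt2$ and for $2+\sqrt3\le\beta\le3+2\sqrt2$. It would be interesting to know whether every integer exponent larger than $2$ is also optimal on a whole interval of ratios, and whether the exponent is the same for $k$-median and $k$-means at every $\beta$.
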